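# Global Identifiability of Covariate-Dependent Markov Chain Models of Disease Progression from Prevalence Target Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chain models of disease progression are often calibrated to prevalence targets and then used to predict the effects of interventions. The usual check that the targets determine the model is the rank of a Jacobian, which cannot detect a second fit far from the first. We show that, for covariate-dependent chains, derivatives at the true coefficients nevertheless control every exact fit. We assume exact data, a known initial distribution, and known fixed weights, with a fixed transition leaving each state that has a covariate-dependent one. Transition functions are sigmoid or exponential, or increasing and analytic at states with only one covariate-dependent transition. Each covariate-dependent transition has a covariate of its own, with nonzero coefficient, that varies freely over time. We prove that, for every transition diagram, every set of targets, and almost all values of these covariates, each transition weight that is locally overidentified is globally identified. For covariates in general position, it follows that $d+1$ suitably timed observations of one state determine all $d$ coefficients, provided that all of the transitions influence that state; $d$ observations need not. For sigmoid models with an intercept and at least two generic covariates per transition, we give a necessary and sufficient condition that can be checked in randomized polynomial time. A separate argument shows that eight annual death totals generically determine a seven-coefficient model of Opioid Use Disorder that numerical calibration had failed to recover.

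## 1 Introduction

Health studies can rarely follow individuals through every stage of a disease. They more often know the fraction of a population that is in a few stages at a few times, and they calibrate a progression model to these *prevalence targets*. If two parameter vectors fit the targets equally well, then they can give very different estimates of the benefit of a treatment [1].

Eskandari et al. [9] formulated this calibration problem for *covariate-dependent discrete-time Markov chains* (CD-DTMCs) as a non-convex least squares problem. In their synthetic experiments, a quasi-Newton method nearly always returned the coefficients that generated the data. For their largest model of Opioid Use Disorder (OUD), calibrated to deaths alone, it did not. They asked for conditions on the covariate and prevalence data under which the problem has a unique optimal solution.

This paper answers that question for exact data and generic transition-specific covariates. The equations are transcendental, the diagram is arbitrary, and most states may be unobserved. Even so, linear algebra at a single point certifies uniqueness over the whole parameter space.

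### 1.1 CD-DTMC model and identifiability problem

**CD-DTMC model.** We use the model of [9]. The states are $S=[n]$ with $n\ge2$. The transitions are split into a set $A_c$ of covariate-dependent transitions and a set $A_f$ of fixed ones. Step $t\in[T]$ takes the chain from time $t-1$ to time $t$. At this step, each $e\in A_f$ has a known positive weight, and each $e\in A_c$ has weight
$$g_e(u_{e,t}),\qquad u_{e,t}=\beta_e^\top x_e^{(t)}.$$
Here $g_e$ is a positive *transition function*, $x_e^{(t)}\in\mathbb R^{d_e}$ contains covariates, and $\beta_e\in\mathbb R^{d_e}$ is unknown. Normalizing the weights that leave each state gives a transition matrix $P(u^{(t)})$. The prevalences satisfy $p^{(t)}=P(u^{(t)})^\top p^{(t-1)}$, where $p^{(0)}$ is known.

We call $(e,t)\in A_c\times[T]$ a *slot*, and we say that the slot $(ij,t)$ is at the *node* $(i,t)$. There are $N=|A_c|T$ slots and $d=\sum_e d_e$ coefficients. We write $u=X\beta\in\mathbb R^N$, where $X$ is block diagonal and its block $X_e$ has rows $(x_e^{(t)})^\top$.

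**Identifiability.** Given a target set $D\subset S\times[T]$, let $F(u)=(p_s^{(t)})_{(s,t)\in D}$. Suppose that the targets are generated by $\beta^*$. The calibration problem is
$$\min_{\beta\in\mathbb R^d}\ \|F(X\beta)-F(X\beta^*)\|^2. \tag{1}$$
Let $\mathcal B$ be its set of optimal solutions, which we call *exact calibrations*. We say that $\beta^*$ is *globally identifiable* if $\mathcal B=\{\beta^*\}$. Let $J(u)$ be the Jacobian of $F$, and set
$$J=J(X\beta^*),\qquad G=JX,\qquad \kappa=d-\operatorname{rank}G.$$
Thus $G$ is the usual Jacobian of the targets with respect to $\beta$. Column $(e,t)$ of $J$ is the response of the targets to a change in transition $e$ at step $t$ alone.

### 1.2 Case study: OUD calibrated to overdose deaths

The OUD model of [9] has seven states, including nonuse (NU), prescription use (PU), OUD, treatment (T), and overdose death (OD). In Model 3 of that paper, the transitions NU→PU and OUD→T each have one covariate, and OUD→OD has two. All three have an intercept and the sigmoid transition function, so $d=7$. Steps are monthly, while covariates and targets are annual. The experiments in [9] left open whether deaths alone determine these seven coefficients.

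### 1.3 Summary of our approach and main contributions

**Assumptions.** Section 2 states our two assumptions. The first restricts the transition functions and requires a fixed reference transition. The second gives each covariate-dependent transition a covariate of its own. The following statements hold for almost all values of these covariates.

**Overidentification implies global identification.** For sigmoid models, call a slot *overidentified* if its column of $J$ lies outside the column space of $G$. Equivalently, adding a dummy covariate for that slot would raise the rank of $G$. Theorem 3.1 shows that every exact calibration, however far from $\beta^*$, reproduces the true weight at every overidentified slot. The theorem also covers exponential (multinomial logit) weights, with a modified definition. It does not require $\kappa=0$.

**Deciding identifiability.** Section 4 gives an algorithm for sigmoid models with intercepts and generic covariates. Its positive answers are always correct. If each transition has at least two covariates besides the intercept, then the algorithm decides generic global identifiability exactly (Theorem 4.1).

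**One observed state.** For covariates in general position, Corollary 5.1 shows that $d+1$ suitably timed observations of a state determine the coefficients of every transition that influences it. Proposition 5.1 proves the corresponding statement for the OUD model, whose annual covariates require a separate argument.

### 1.4 Related work

**Local identifiability.** Rank tests for local identifiability are classical [4, 19]. Cole and Morgan [5] study the effect of covariates on parameter redundancy. Such tests do not exclude isolated second solutions.

**Global identifiability and covariates.** Differential algebra decides global identifiability for rational differential equations with continuously observed outputs [13]. In that setting, Conrad, Hyman and Eisenberg [7] show that forcing functions can improve identifiability. Heckman and Honoré [12] show that regressors can identify competing risks models. These results assume that entire output functions are known. For Markov chains, see [14, 17] on estimation from aggregate data with covariates, and [16] on uniqueness for a time-homogeneous chain with fully observed marginals.

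**Counting measurements.** Sontag [21] proved that $2d+1$ generic experiments separate all distinguishable parameters of an analytic model. See [2] for recent extensions, and [10] for $d+1$ generic measurements of a fixed point on a variety. Our dimension counts descend from this work. Those results, however, choose each measurement independently from a family that separates the parameters. Our targets are prescribed, come from one trajectory, and may all depend on the same covariate values.

**Rigidity and flows.** Stress matrices certify global rigidity from infinitesimal data [6, 8, 11]. Lemma B.2 adapts Connelly's observation [6] that a generic configuration and any equivalent one have the same stresses. The linearity of a Markov model in its flows underlies the linear programming approach to Markov decision processes [15]. The formula in Corollary 3.1 has the form of Rado's theorem [18].

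### 1.5 Organization

Section 2 gives the assumptions and a lemma about a single state. Section 3 presents the main theorem, Section 4 the algorithm, and Section 5 the applications. Section 6 discusses what remains open. Longer proofs are in the appendices.

## 2 Transition functions and related assumptions

**Assumptions.** The *sigmoid* and *exponential* transition functions are $\sigma(z)=1/(1+e^{-z})$ and $e^z$.

**Assumption 2.1.** *Each $g_e$ is real analytic with $g_e'>0$. Every state with an outgoing covariate-dependent transition also has an outgoing fixed transition. If two or more covariate-dependent transitions leave the same state, then each of their transition functions is sigmoid or exponential.*

Let $\xi_{e,t}$ be the first entry of $x_e^{(t)}$. We call it the *exclusive covariate* of $e$.

**Assumption 2.2.** *For each $e\in A_c$, the true coefficient $\beta^*_{e,1}$ of the exclusive covariate is nonzero.*

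"For almost all $\xi$" means outside a Lebesgue null subset of $\mathbb R^N$, with $\beta^*$ and all other data held fixed. In particular, exclusive covariates are neither shared between transitions nor held constant over several steps. All other covariates are arbitrary: they may be intercepts, discrete, shared, or annual.

Some corollaries require $X_e$ to be in *general position*, meaning that $T\ge d_e$ and any $d_e$ rows of $X_e$ are linearly independent.

**Dimension.** For an arbitrary set $Y$ in Euclidean space, $\dim Y$ denotes the largest dimension of a real analytic submanifold contained in $Y$. For an analytic map $\pi$, the rank theorem gives
$$\dim Y\le\dim\pi(Y)+\max_y\dim\big(Y\cap\pi^{-1}(y)\big). \tag{2}$$
We use two further standard facts. A nonzero analytic function on a connected manifold has a nowhere dense, null zero set. A subset of Euclidean space defined by finitely many analytic equations and inequalities is a countable union of analytic submanifolds [3].

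**Comparing two models at one state.** The following lemma concerns the difference between the flows that two models send out of one state. The masses $p$ and $p'$ in that state may differ.

**Lemma 2.1.** *Let $c,p,p'>0$. Let $g_1,\dots,g_m$ be positive analytic functions with positive derivatives, each sigmoid or exponential if $m\ge2$. Let $(a_j,b_j)\in\mathbb R^2\setminus\{(1,0)\}$ for $j\in[m]$. Suppose that the $b_j$ are distinct among those $j$ for which $g_j$ is exponential and $a_j=1$. Define $\Psi:\mathbb R^m\to\mathbb R^m$ by*
$$\Psi_j(\tau)=\frac{p'\,g_j(a_j\tau_j+b_j)}{c+\sum_l g_l(a_l\tau_l+b_l)}-\frac{p\,g_j(\tau_j)}{c+\sum_l g_l(\tau_l)}.$$
*Then every nonempty fiber of $\Psi$ has dimension zero.*

*Proof.* See Appendix A. □

We need the conclusion for every fiber, because a competing calibration is chosen after the covariates are known.

## 3 Properties of the set of exact calibrations

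**Blocks.** A *block* is either a single slot or a set of slots at one node that all have exponential transition functions. If no state has two outgoing exponential transitions, then every block is a single slot. Write $\mathbf 1_B\in\mathbb R^N$ for the indicator of $B$. A *block space* is the span $H$ of the indicators of a possibly empty family of disjoint blocks. Define
$$d(H)=\dim\{\delta\in\mathbb R^d:X\delta\in H\},\qquad r(H)=\dim JH.$$
The matrix $G$ maps $\{\delta:X\delta\in H\}$ into $JH$, with a kernel of dimension at most $\kappa$. Hence
$$d(H)-r(H)\le\kappa,\quad\text{and equality implies } JH\subset\operatorname{col}G. \tag{3}$$
We call $H$ *critical* if equality holds. We call a slot *overidentified* if $J\mathbf 1_B\notin\operatorname{col}G$ for every block $B$ that contains it.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For almost all $\xi$, the following statements hold.*

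1. *$\mathcal B$ is a real analytic manifold of dimension $\kappa$.*
2. *For each $\beta\in\mathcal B$, the vector $X(\beta-\beta^*)$ lies in a critical block space.*
3. *For each $\beta\in\mathcal B$ and each overidentified slot $(e,t)$, we have $\beta_e^\top x_e^{(t)}=(\beta_e^*)^\top x_e^{(t)}$.*

*In particular, if the rows of $X$ indexed by the overidentified slots have rank $d$, then $\beta^*$ is the unique optimal solution of (1).*

*Proof.* See Appendix B. □

The idea is as follows. Fix a competitor $\beta$, and let $H$ describe the slots at which it differs from $\beta^*$. The targets are affine in the flows through these slots, so agreement imposes at least $r(H)$ linear equations on the flow differences. We eliminate these equations backward in time. By Lemma 2.1, each one then removes a dimension from the set of exclusive covariates. The competitor has only $d(H)$ degrees of freedom with which to compensate. A regularity argument shows that it must also keep $\kappa$ of them to spare, so $H$ is critical.

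**A Hall-type condition.** For $K\subset A_c$, let $J_K$ contain the columns of $J$ indexed by $K\times[T]$. Set $r_K=\operatorname{rank}J_K$ and $d_K=\sum_{e\in K}d_e$.

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that no state has two outgoing exponential transitions. For almost all $\xi$ such that every $X_e$ is in general position,*
$$\kappa=\max_{K\subset A_c}(d_K-r_K),$$
*and each $\beta\in\mathcal B$ agrees with $\beta^*$ outside some maximizing set $K$. Thus (1) has a continuum of optimal solutions if $r_K<d_K$ for some $K$. It has a unique optimal solution if $r_K>d_K$ for all nonempty $K$.*

*Proof.* Applying (3) to $\mathbb R^{K\times[T]}$ gives $d_K-r_K\le\kappa$. Given $\beta\in\mathcal B$, take $H$ from Theorem 3.1. Let $z_e$ be the number of slots of $e$ that lie in no block of $H$, and let $K=\{e:z_e<d_e\}$. By general position, $\beta_e=\beta_e^*$ for $e\notin K$, and $d(H)=\sum_{e\in K}(d_e-z_e)$. Also $r_K\le r(H)+\sum_{e\in K}z_e$. Therefore $d_K-r_K\ge d(H)-r(H)=\kappa$. □

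**Example 3.1.** Exclusivity cannot be dropped. Let $p^{(0)}=(\frac12,\frac12,0)$, and give each of the three states a fixed self-transition of weight 1. Give the transitions $13$ and $23$ sigmoid weights with the same covariates $(\xi_t,1)$, and let $\beta^*_{13}\ne\beta^*_{23}$. Observe state 3 at all $T\ge5$ times. Then $\operatorname{rank}J=T>4\ge\operatorname{rank}G$, so some slot is overidentified. Yet exchanging $\beta_{13}^*$ and $\beta_{23}^*$ preserves the targets and, for almost all $(\xi_t)$, changes the weight at every slot.

**Remark 3.1.** Suppose that Theorem 3.1 gives uniqueness. Then $G$ is injective, so on any compact set containing $\beta^*$ the objective of (1) is at least a positive multiple of $\|\beta-\beta^*\|^2$. If the targets are perturbed by $\varepsilon$, then every minimizer over that set is within $O(\varepsilon)$ of $\beta^*$. The proof of the theorem also applies verbatim to other targets that are linear in the flows, such as incidence or sums of prevalences.

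## 4 Deciding global identifiability

Corollary 3.1 leaves open the case in which $\kappa=0$ and $r_K=d_K$ for some nonempty $K$. In this section we suppose that Assumptions 2.1 and 2.2 hold, that all transition functions are sigmoid, and that $2\le d_e\le T$. We take the last entry of each $x_e^{(t)}$ to be an intercept. "Almost all covariates" now refers to all of the remaining entries.

Let $G_K$ contain the columns of $G$ that belong to transitions in $K$. A slot in $K\times[T]$ is *pinned in $K$* if every vector in $\ker J_K$ vanishes at that slot.

**Algorithm 1** Testing global identifiability

**Input:** $J$ and $X$

1. If $\operatorname{rank}G<d$, return *not identifiable*.
2. Set $K\leftarrow A_c$.
3. While some $e\in K$ satisfies (a) or (b) below, delete the first such $e$ from $K$.
   - (a) $\operatorname{col}J_{\{e\}}\not\subset\operatorname{col}G_K$.
   - (b) At least $d_e$ slots of $e$ are pinned in $K$.
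4. If $K=\emptyset$, return *identifiable*. Otherwise return $K$.

The algorithm only compares ranks of matrices that are analytic in the covariates. Hence its output is the same for almost all covariates. We call this the *generic output*.

**Theorem 4.1.** *Under the assumptions of this section, the following statements hold.*

1. *If the generic output is "identifiable," then $\mathcal B=\{\beta^*\}$ for almost all covariates.*
2. *If it is "not identifiable," then $\mathcal B$ contains a continuum for almost all covariates.*
3. *If it is a nonempty set $K$ and $d_e\ge3$ for all $e\in K$, then $\mathcal B\ne\{\beta^*\}$ on a nonempty open set of covariates.*

*Thus, when $d_e\ge3$ for all $e$, the vector $\beta^*$ is globally identifiable for almost all covariates if and only if the generic output is "identifiable."*

*Proof.* See Appendix C. □

**Remark 4.1.** For rational fixed weights and $p^{(0)}$, the generic output can be computed in randomized time polynomial in $n$, $T$ and the input length. The algorithm needs polynomially many ranks of submatrices of $[J\ \ JX]$. Their minors are rational functions, of polynomially bounded degree, of the covariates and the numbers $e^{u_{e,t}}$. These arguments are algebraically independent functions of the covariates, because exponentials of distinct linear forms are linearly independent over the polynomials. We may therefore replace them by independent random positive integers and use exact arithmetic [20]. In particular, the generic output does not depend on $\beta^*$.

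## 5 Calibration to a single state

### 5.1 General transition diagrams

Fix a state $s$. We say that a state $i$ *influences* $s$ if, for some $\ell\ge0$, the entry
$$\big[P(u^{(1)})P(u^{(2)})\cdots P(u^{(\ell+1)})\big]_{is}$$
depends on $u^{(1)}$. The least such $\ell$ is the *lag*, and it is at most $n-2$ (see Appendix D). If $i$ does not influence $s$, then the prevalence of $s$ does not depend on the coefficients of the transitions leaving $i$.

**Corollary 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $e\in A_c$ leave a state $i$ that influences $s$ with lag $\ell$. Suppose that $s$ is observed at $d+1$ times $t>\ell$ for which $p_i^{(t-\ell-1)}>0$. Then, for almost all $\xi$ such that $X_e$ is in general position, every exact calibration satisfies $\beta_e=\beta_e^*$.*

*Proof.* See Appendix D. □

If $i$ has a self-transition and positive initial mass, then any $d+1$ times $t\ge n-1$ qualify. The bound $d+1$ does not involve the number of hidden states.

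The corollary also applies to the binary out-tree experiments of [9]. There, each non-absorbing state has positive initial mass, influences itself with lag 0, and is observed 20 times, while $d\le15$. So, almost surely, the ground truth is the unique optimal solution of every instance in which each state retains a fixed transition.

**Example 5.1.** The number $d+1$ cannot be reduced. Consider a two-state chain that starts in state 1. It stays with weight 1 and moves to the absorbing state 2 with weight $\exp(\beta_1\xi_t+\beta_2)$. Observe state 1 at times 1 and 3, so that there are $d=2$ targets. The first determines $u_1^*$. The second then determines the value of
$$\beta_1\mapsto\sum_{t=2,3}\log\big(1+\exp(u_1^*+\beta_1(\xi_t-\xi_1))\big).$$
If $\xi_2-\xi_1$ and $\xi_3-\xi_1$ have the same sign, then this function is strictly monotone and the calibration is unique. If they have opposite signs, then it is strictly convex and tends to infinity in both directions. For almost all such $\xi$ there are exactly two calibrations.

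### 5.2 The OUD case study

We use the following features of Model 3 in [9]. State OD is absorbing and can be entered only from OUD and T. State NU has fixed transitions to itself, to misuse, and to OUD, and its only other transition is to PU. State OUD has a fixed self-transition. Both NU and OUD have positive initial mass.

**Proposition 5.1.** *Consider Model 3 with its four covariates held constant within each year. Suppose that each of the three covariate-dependent transitions has a nonzero true coefficient on some covariate other than the intercept. For almost all values of the annual covariates, the prevalences of OD at months $12,24,\dots,96$ determine $\beta^*$ uniquely.*

*Proof.* See Appendix D. □

The study [9] used twelve annual targets. Unless its covariates fall in the exceptional null set, which we have not checked, the failure to recover Model 3 was not caused by a second exact calibration.

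## 6 Discussion

With generic exclusive covariates, a modeler can rule out every competing exact calibration by examining one matrix: the sensitivity of the targets to the individual slots. Several questions remain.

**The boundary case.** We have not proved the converse in Theorem 4.1 when the returned set contains a transition with $d_e=2$.

**Other model classes.** We do not cover unknown time-homogeneous transition probabilities. The softplus function, called logistic in [9], is covered only at states with one covariate-dependent transition.

**Computation and noise.** Uniqueness does not exclude spurious local minima, and we do not prove that first order methods converge globally. The constant in Remark 3.1 may also be large, so an identifiable model can still be hard to estimate from noisy targets.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Suppose that $\Psi$ equals a constant $\psi$ along a nonconstant analytic curve.

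First let $m=1$. The function $q=g_1/(c+g_1)$ is analytic, bounded and strictly increasing. The identity $p'q(a_1\tau+b_1)-pq(\tau)=\psi$ extends to all real $\tau$, so $a_1>0$. The limits as $\tau\to\pm\infty$ give $p=p'$ and $\psi=0$. Hence $(a_1,b_1)=(1,0)$, a contradiction.

Now let $m\ge2$. Along the curve, set
$$y=\frac{p}{c+\sum_l g_l(\tau_l)},\qquad y'=\frac{p'}{c+\sum_l g_l(a_l\tau_l+b_l)}.$$
Since $\sum_j\psi_j=(p'-cy')-(p-cy)$, the difference $\gamma=y'-y$ is constant. Therefore
$$(y+\gamma)\,g_j(a_j\tau_j+b_j)-y\,g_j(\tau_j)=\psi_j\quad(j\in[m]), \tag{4}$$
$$c+\sum_j g_j(\tau_j)=p/y. \tag{5}$$

Suppose that $y$ is constant. By (5), at least two coordinates $\tau_j$ are nonconstant. For each such $j$, equation (4) holds for all real $\tau_j$. Thus $a_j>0$, and letting $\tau_j\to-\infty$ gives $\psi_j=0$. If $g_j$ is sigmoid, then letting $\tau_j\to\infty$ gives $\gamma=0$, and so $(a_j,b_j)=(1,0)$. Hence $g_j$ is exponential, with $a_j=1$ and $e^{b_j}=y/y'$. This contradicts the distinctness of the $b_j$.

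We may therefore parametrize part of the curve by $y$, near some $y_0$ with $y_0>0$ and $y_0+\gamma>0$. We claim that for each $j$ there is a monic polynomial $R_j(y,w)$ in $w$ with the following properties.

- Its coefficients are meromorphic functions of $y\in(y_0,\infty)$.
- The number $g_j(\tau_j(y))$ is a root for $y$ slightly larger than $y_0$.
- As $y\to\infty$, the lower limit of the smallest real part of a root is nonnegative.

Given the claim, take the product of $c+w_1+\dots+w_m-p/y$ over all choices of a root $w_j$ of each $R_j$. The product is symmetric in the roots of each $R_j$, so it is meromorphic in $y$. It vanishes near $y_0$ by (5), and hence identically. But for large $y$ every factor has positive real part. This contradiction proves the lemma.

To prove the claim, drop the index $j$ and write
$$h_y(\tau)=(y+\gamma)g(a\tau+b)-yg(\tau)-\psi.$$

**Case 1.** Suppose that $a=0$. Take $R=w-((y+\gamma)g(b)-\psi)/y$. Its root tends to $g(b)>0$.

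**Case 2.** Suppose that $a<0$. Then $h_y'<0$ on $\mathbb R$. The range of $h_y$ is $\mathbb R$ in the exponential case and $(-y-\psi,\ y+\gamma-\psi)$ in the sigmoid case. The range contains 0 at $y_0$, and hence for all $y\ge y_0$. The unique real zero $\tau(y)$ is analytic in $y$. Take $R=w-g(\tau(y))$, whose root is positive.

**Case 3.** Suppose that $a=1$, so that $C=e^b\ne1$. In the exponential case take $R=w-\psi/((C-1)y+C\gamma)$, whose root tends to 0. In the sigmoid case, (4) reads
$$(y+\gamma)Cw-(yw+\psi)(1+(C-1)w)=0.$$
Dividing by $-(C-1)y$ gives a monic quadratic that tends to $w^2-w$.

**Case 4.** Suppose that $a>0$ and $a\ne1$. Regard $g$ as meromorphic on $\mathbb C$, and consider the strip
$$\Pi=\{\tau:|\operatorname{Im}\tau|<\pi/\max(1,a)\}.$$
The function $h_y$ is holomorphic in $\Pi$. At each boundary point, one of $g(\tau)$ and $g(a\tau+b)$ is finite and nonreal, while the other is real or has a pole. Thus $h_y$ has no zero on the boundary.

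There are also no zeros when $|\operatorname{Re}\tau|$ is large, locally uniformly in $y\ge y_0$. Indeed, as $\operatorname{Re}\tau\to-\infty$ we have $g(\tau)\sim e^\tau$. So $h_y$ is dominated by its constant term if $\psi\ne0$, and otherwise by the larger of two exponentials with different rates. As $\operatorname{Re}\tau\to+\infty$, the faster exponential dominates in the exponential case. The sigmoid case reduces to the previous limit through $\sigma(\tau)=1-\sigma(-\tau)$, with constant term $\gamma-\psi$.

Hence, for $y$ in a compact subinterval of $[y_0,\infty)$, the zeros of $h_y$ in $\Pi$ stay in a compact subset of $\Pi$. Integrate $g^l h_y'/h_y$ around this subset, for $l=0,1,2,\dots$. This shows that the number of zeros is constant and that the power sums of the values $g(\tau)$ at the zeros are analytic in $y$. Take $R=\prod_\tau(w-g(\tau))$, where the product is over these zeros with multiplicity.

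Finally, consider zeros $\tau_y$ along a sequence $y\to\infty$. They satisfy
$$(1+\gamma/y)g(a\tau_y+b)-g(\tau_y)\to0.$$
After passing to a subsequence, there are three possibilities.

- If $\operatorname{Re}\tau_y\to-\infty$, then $g(\tau_y)\to0$.
- If $\operatorname{Re}\tau_y\to+\infty$, then $g$ must be sigmoid, and $g(\tau_y)\to1$.
- Otherwise $\tau_y\to\tau\in\overline\Pi$. Neither term has a pole at $\tau$, since at most one can. Thus $g(a\tau+b)=g(\tau)$, and so $(a-1)\operatorname{Im}\tau\in2\pi\mathbb Z$. Since $|(a-1)\operatorname{Im}\tau|<\pi$, the point $\tau$ is real and $g(\tau)>0$.

This proves the claim. □

## B Proofs for Section 3

Let $H$ be a block space and $u^0\in\mathbb R^N$. We give the coset $u^0+H$ one affine coordinate $\tau_B$ per block. It is $u_k$ if $B=\{k\}$, and $\log\sum_{k\in B}e^{u_k}$ otherwise. In either case, the total weight of $B$ is $g_B(\tau_B)$, where $g_B$ is the transition function of its slots.

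**Lemma B.1.** *Suppose that Assumption 2.1 holds. Let $\Gamma:u^0+H\to u^0+H$ act by $\tau_B\mapsto a_B\tau_B+b_B$, where $(a_B,b_B)\ne(1,0)$ for every $B$. Suppose that at each node, the exponential blocks with $a_B=1$ have distinct $b_B$. Then*
$$\dim\{u\in u^0+H:F(\Gamma u)=F(u)\}\le\dim H-\dim J(u^0)H.$$

*Proof.* For a node $v=(i,t)$, write $p_v=p_i^{(t-1)}$. All weights are positive, so whether $p_v>0$ does not depend on $u$. If it is positive, we call $v$ *reachable*. The *flow* along a transition at $v$ is $p_v$ times its probability.

On the coset, the slots of a block have constant shares of its weight. The transitions at $v$ that lie in no block have constant weights, with sum $c_v>0$. The total flow through a block $B$ at $v$ is
$$\varphi_B=\frac{p_v\,g_B(\tau_B)}{c_v+\sum_{B'\text{ at }v}g_{B'}(\tau_{B'})}.$$
Every flow at $v$ is a constant multiple either of some $\varphi_B$ or of $p_v-\sum_{B\text{ at }v}\varphi_B$. By induction on time, each $p_v$ is an affine function of the block flows at earlier steps. Hence
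$$F=L\varphi+\text{constant}\quad\text{on }u^0+H \tag{6}$$
for a constant matrix $L$. Flows at unreachable nodes vanish, and we take their columns of $L$ to be zero. By the chain rule, $\operatorname{rank}L\ge\dim J(u^0)H$.

List the nodes that carry blocks as $v_1,v_2,\dots$ in order of time. Let $v_l$ have $m_l$ blocks, with flow vector $\varphi_l$ and columns $L_l$. Set
$$\rho_l=\operatorname{rank}[L_l,L_{l+1},\dots]-\operatorname{rank}[L_{l+1},L_{l+2},\dots],$$
so that $\sum_l\rho_l=\operatorname{rank}L$. The equation $F(\Gamma u)=F(u)$ reads
$$\sum_l L_l\big(\varphi_l(\Gamma u)-\varphi_l(u)\big)=0.$$

Fix the coordinates at $v_1,\dots,v_{l-1}$. This fixes the first $l-1$ terms of the sum, as well as the masses $p=p_{v_l}(u)$ and $p'=p_{v_l}(\Gamma u)$. Reduce the equation modulo the columns of $L_{l+1},L_{l+2},\dots$. If it has a solution, then it confines $\varphi_l(\Gamma u)-\varphi_l(u)$ to a fixed affine subspace of dimension $m_l-\rho_l$.

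If $v_l$ is reachable, then this vector is the map $\Psi$ of Lemma 2.1, evaluated at the coordinates at $v_l$. By that lemma and (2), these coordinates lie in a set of dimension at most $m_l-\rho_l$. The same bound is trivial if $v_l$ is unreachable, since then $\rho_l=0$. Applying (2) once per node bounds the total dimension by $\sum_l(m_l-\rho_l)=\dim H-\operatorname{rank}L$. □

**A change of variables.** By Assumption 2.2, the map $\xi\mapsto X\beta^*$ is an affine bijection of $\mathbb R^N$. It therefore suffices to prove the theorem for almost all values $u$ of $X\beta^*$.

Let $X(u)$ be $X$ with the first column of each $X_e$ replaced by $u_e=(u_{e,t})_{t\in[T]}$. This amounts to an invertible linear change of coefficients from $\beta$ to $\theta$. It preserves $\kappa$, $d(H)$ and $r(H)$. The true coefficients become $\theta^\circ$, where $\theta_e^\circ=(1,0,\dots,0)$. Writing $a_e=\theta_{e,1}$, we have
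$$(X(u)\theta)_{e,t}=a_eu_{e,t}+b_{e,t}(\theta),$$
where $b_{e,t}$ does not depend on $u$. Define
$$Z=\{(u,\theta):F(X(u)\theta)=F(u)\},\qquad G(u,\theta)=J(X(u)\theta)X(u).$$

Let $\varrho$ be the maximum rank of $G(u,\theta)$. It is attained at a point where all $a_e\ne0$. At such a point, $u'=X(u)\theta$ satisfies $\operatorname{col}X(u')=\operatorname{col}X(u)$, so $G(u',\theta^\circ)$ also has rank $\varrho$. Hence $\kappa=d-\varrho$ for almost all $u$.

Let $\Omega$ be the set of full measure on which $\kappa$ and the finitely many numbers $d(H)$ and $r(H)$ take their generic values. Below, these symbols denote the generic values.

**Lemma B.2.** *For almost all $u^0$ and every $\theta^0$ with $(u^0,\theta^0)\in Z$, the set $Z$ is an analytic manifold of dimension $N+\kappa$ near $(u^0,\theta^0)$. Moreover, the projection $(u,\theta)\mapsto u$ is a submersion on it.*

*Proof.* Write $Z$ as a countable union of analytic submanifolds. By Sard's theorem, almost every $u^0\in\Omega$ is a regular value of the projection on each of them. For such $u^0$, every $(u^0,\theta^0)\in Z$ lies on a local analytic section $u\mapsto(u,\theta(u))\in Z$.

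Set $h(u)=X(u)\theta(u)$ and $V=\operatorname{col}X(u^0)$. Note that $u^0\in V$. If $u\in V$, then $\operatorname{col}X(u)\subset V$, so $h(u)\in V$. Differentiating $F(h(u))=F(u)$ along $V$ therefore gives
$$J(u^0)V\subset J(h(u^0))V.$$
The left side has dimension $\varrho$. So $G(u^0,\theta^0)$ has the maximum rank $\varrho$.

Consequently, $\Phi(u,\theta)=(u,F(X(u)\theta))$ has constant rank $N+\varrho$ near $(u^0,\theta^0)$. Locally, it is a submersion onto a submanifold, with fibers of dimension $\kappa$. Because of the section, this submanifold contains the graph of $F$ over a neighborhood of $u^0$. The preimage of that graph is $Z$ locally, which proves both statements. □

*Proof of Theorem 3.1.* Take $u^0\in\Omega$ as in Lemma B.2. Statement 1 follows from that lemma. Statement 3 follows from statement 2 and (3), so it remains to prove statement 2.

Let $(u^0,\theta^0)\in Z$, and let $\mathcal N$ be a connected neighborhood of this point in $Z$ on which the conclusion of Lemma B.2 holds. Consider the analytic function $\Delta=X(u)\theta-u$ on $\mathcal N$. Partition the slots $k$ with $\Delta_k\not\equiv0$ into blocks as follows. Two distinct slots $k=(e,t)$ and $k'=(e',t)$ belong to the same block exactly when all of the following hold:

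- they are at the same node, and both are exponential;
- $a_e\equiv a_{e'}\equiv1$ on $\mathcal N$;
- $\Delta_k\equiv\Delta_{k'}$ on $\mathcal N$.

Let $H$ be the resulting block space. Then $\Delta\in H$ throughout $\mathcal N$, and in particular at $(u^0,\theta^0)$. We show that $H$ is critical.

Consider the functions $\Delta_k$, $a_e-1$ and $\Delta_k-\Delta_{k'}$. Let $\mathcal N^\circ$ be the dense open subset of $\mathcal N$ on which each of them is nonzero, unless it vanishes identically. The projection of $\mathcal N^\circ$ is open, so it contains a point $u^1\in\Omega$. The set
$$Y=\{(u,\theta)\in\mathcal N^\circ:u\in u^1+H\}$$
is a manifold of dimension $\dim H+\kappa$. We bound this dimension by projecting onto $\theta$.

Let $(u,\theta)\in Y$. Multiplying each slot $(e,t)$ by $a_e-1$ maps $H$ into itself, because $a_e=1$ on blocks with more than one slot. Therefore
$$X(u^1)(\theta-\theta^\circ)=\Delta(u,\theta)-\big((a_e-1)(u_{e,t}-u^1_{e,t})\big)_{e,t}\in H.$$
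Thus $\theta$ lies in an affine space of dimension $d(H)$.

Now fix a value of $\theta$ that occurs in $Y$. The map $u\mapsto X(u)\theta$ preserves $u^1+H$ and acts on it by $\tau_B\mapsto a_B\tau_B+b_B$. We have $(a_B,b_B)\ne(1,0)$, because $\Delta_k\ne0$ on $\mathcal N^\circ$ for $k\in B$. Two exponential blocks at the same node with $a_B=1$ have different $b_B$; otherwise the definition of $\mathcal N^\circ$ would make them one block. By Lemma B.1, the fiber of $Y$ over $\theta$ has dimension at most $\dim H-r(H)$.

Inequality (2) now gives
$$\dim H+\kappa\le d(H)+\dim H-r(H).$$
Together with (3), this yields $d(H)-r(H)=\kappa$. Since $u^0\in\Omega$, the space $H$ is critical at $u^0$. □

## C Proofs for Section 4

**Level sets.** Fix $K\subset A_c$ and a coset of $\mathbb R^{K\times[T]}$. We use the notation of Lemma B.1, with single-slot blocks. For a slot $k$ at a reachable node $v$, solving for the sigmoid weight gives
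$$u_k=\log\frac{\lambda_k}{\mu_k},\qquad \lambda_k=c_v\varphi_k,\qquad \mu_k=p_v-\sum_{j\text{ at }v}\varphi_j-c_v\varphi_k. \tag{7}$$
Both $\lambda_k$ and $\mu_k$ are affine in $\varphi$. By induction on time, (7) is a diffeomorphism between the open polyhedron $\{\lambda_k>0,\ \mu_k>0\text{ for all }k\}$ and the reachable coordinates of $u$.

By (6), a level set $\Lambda$ of $F$ in the coset corresponds to the intersection of this polyhedron with a translate of $\ker L$. The unreachable coordinates are free. Thus $\Lambda$ is a connected analytic manifold whose tangent space is $\ker J_K$. Moreover, $\operatorname{rank}J_K=\operatorname{rank}L$ throughout the coset.

Suppose that all column submatrices of $J$ have their generic, hence maximum, ranks at $u^0\in\Lambda$. A slot $k$ that is pinned in $K$ at $u^0$ remains pinned nearby. So $u_k$ is locally constant on $\Lambda$, and therefore constant. If $k$ is not pinned, then $u_k$ is nonconstant on $\Lambda$.

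*Proof of Theorem 4.1.* Statement 2 follows from Theorem 3.1. In the other two statements, $\kappa=0$ for almost all covariates. Also, every $X_e$ is in general position for almost all covariates.

**Statement 1.** Let $\beta\in\mathcal B$. By Corollary 3.1, there is a set $K'$ with $r_{K'}=d_{K'}$ outside which $\beta$ agrees with $\beta^*$. Choose $K'$ minimal, and suppose that it is nonempty. Let $e$ be the first of its elements to be deleted, and let $K\supset K'$ be the current set at that moment.

Since $G$ is injective, $\operatorname{col}J_{K'}=\operatorname{col}G_{K'}\subset\operatorname{col}G_K$. So rule (a) does not apply to $e$. Hence $d_e$ slots of $e$ are pinned in $K$, and thus also in $K'$. The points $X\beta$ and $X\beta^*$ lie on the same level set, so they agree at these slots. By general position, $\beta_e=\beta_e^*$.

Deleting $d_e$ pinned columns lowers the rank by $d_e$. So $r_{K'\setminus\{e\}}\le d_{K'\setminus\{e\}}$, and equality holds because $\kappa=0$. This contradicts minimality.

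**Statement 3.** Since rule (a) does not apply to the returned set $K$, we have $r_K=d_K$. Since rule (b) does not apply, each $e\in K$ has $z_e\le d_e-1$ pinned slots. Let $U$ be the set of slots in $K\times[T]$ that are not pinned.

Choose covariates at which all ranks are generic, every $X_e$ is in general position, and $u^0=X\beta^*$ has distinct entries. These conditions are open. Let $\Lambda$ be the level set through $u^0$ in $u^0+\mathbb R^{K\times[T]}$. We claim that, after a small perturbation of $u^0$ within this coset, no nonzero polynomial in $(u_k)_{k\in U}$ vanishes on $\Lambda$.

The unreachable coordinates are free, so we may ignore them. The affine functions $\lambda_k,\mu_k$ in (7) are pairwise non-proportional. Indeed, $\lambda_k$ is a multiple of one coordinate, whereas $\mu_k$ also contains the nonzero function $p_v$ of earlier flows. The latest flows occurring in $\mu_k$ identify its node, and among them $\varphi_k$ is the only one with coefficient $-(1+c_v)$ instead of $-1$.

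Suppose that two of these functions are nonconstant on the translates of $\ker L$. If they have the same zero set on one translate, then their linear parts on $\ker L$ are proportional. In that case, a fixed nonzero affine function of $\varphi$ vanishes on that translate. A small perturbation of $u^0$ avoids these finitely many coincidences. The nonconstant functions then have distinct zero hyperplanes in our translate.

For $k\in U$, at least one of $\lambda_k,\mu_k$ is nonconstant. In the complexified translate, analytic continuation around its zero hyperplane changes $u_k$ by $\pm2\pi i$ and changes no other coordinate. A polynomial that vanishes on $\Lambda$ therefore vanishes on $(u_k^0)_{k\in U}+2\pi i\,\mathbb Z^U$, and so it is zero. This proves the claim.

For $e\in K$, the vectors in $\operatorname{col}X_e$ that vanish at the pinned slots form a space of dimension $d_e-z_e$. Its intersection with $\operatorname{span}(u_e^0,\mathbf 1)$ has dimension $\max(0,2-z_e)$. This is smaller, because $d_e\ge3$ and $z_e<d_e$. So $\operatorname{col}X_e$ has a basis $[u_e^0,\Delta_e,C_e,\mathbf 1]$, where $\Delta_e$ vanishes at the pinned slots and $C_e$ has $d_e-3$ columns.

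Hence there is a set $E$ of $d_K$ targets such that the rows $E$ of
$$J_K(u^0)\operatorname{diag}\big([u_e^0,\Delta_e,C_e,\mathbf 1]\big)_{e\in K}$$
have nonzero determinant. Regard this determinant as a polynomial in $\Delta\in\mathbb R^U$. By the claim, it is nonzero at $\Delta=u^1-u^0$ for some $u^1\in\Lambda$. In particular, $u^1\ne u^0$.

Define new covariates $X'$ as follows. For $e\notin K$, keep $X_e$. For $e\in K$, take the last $d_e-1$ columns of $X_e'$ to be $[u_e^1-u_e^0,C_e,\mathbf 1]$. Choose its first column so that $X_e'\beta_e^*=u_e^1$, which Assumption 2.2 permits. Then $u^0=X'\beta^0$ for some $\beta^0\ne\beta^*$ that agrees with $\beta^*$ outside $K$. This vector is a second exact calibration. At $\beta^0$, the Jacobian of the targets $E$ with respect to $(\beta_e)_{e\in K}$ is invertible.

By the implicit function theorem, for all covariates near $X'$ there is a vector near $\beta^0$ that agrees with $\beta^*$ outside $K$ and matches the targets $E$. On each nearby coset, the rows $E$ of $L$ have rank $d_K$. The whole of $L$ has rank at most the generic value $r_K=d_K$. By (6), matching the targets $E$ therefore matches all of the targets. □

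## D Proofs for Section 5

**The bound on the lag.** Let $O_\ell\subset\mathbb R^n$ be spanned by $\mathbf 1$ and column $s$ of every product of at most $\ell$ transition matrices. We have $\dim O_0=2$, and the increasing chain $O_\ell$ is constant from its first repetition onward. Thus $O_{n-2}$ contains every $O_\ell$. The condition that $[P(u^{(1)})Q]_i$ be independent of $u^{(1)}$ is linear in $Q$ and holds for $Q=\mathbf 1$. If it fails on some $O_\ell$, then it fails on $O_{n-2}$.

*Proof of Corollary 5.1.* Let $t_1<\dots<t_{d+1}$ be the observation times. Let $B$ be any block at the node $(i,t_l-\ell)$. By minimality of the lag, $J\mathbf 1_B$ vanishes at the targets $(s,t_{l'})$ with $l'<l$. We show that its entry at $(s,t_l)$ is not identically zero as a function of $u$.

Let $Q_j$ be the probability of being in $s$ at time $t_l$, given state $j$ at time $t_l-\ell$. Let $h=\sum_jw_jQ_j/\sum_jw_j$, where the $w_j$ are the weights leaving $i$ at step $t_l-\ell$. Choose the later weights so that $h$ is a nonconstant function of the covariate-dependent $w_j$.

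The entry in question is a positive multiple of $\sum_{j\in B}w_j(Q_j-h)$. Suppose that this vanishes for all values of the covariate-dependent $w_j$. Then $h$ equals the weighted mean of $Q$ over $B$. Hence it also equals the weighted mean over the other transitions leaving $i$. These two means involve disjoint sets of variables, so $h$ is constant, a contradiction. Thus all such entries are nonzero for almost all $\xi$.

Suppose that $\beta\in\mathcal B$ and $\beta_e\ne\beta_e^*$, and take $H$ from Theorem 3.1. Let $z$ be the number of the slots $(e,t_l-\ell)$ that lie in no block of $H$. The vector $X_e(\beta_e-\beta_e^*)$ vanishes at these slots. By general position, $z<d_e$ and the corresponding rows of $X$ are independent. So $d(H)\le d-z$.

The other $d+1-z$ slots lie in blocks whose vectors $J\mathbf 1_B$ form a triangular system with nonzero diagonal. So $r(H)\ge d+1-z$. This gives $\kappa=d(H)-r(H)\le-1$, which is impossible. □

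*Proof of Proposition 5.1.* Let $x_1\in\mathbb R$, $x_2\in\mathbb R^2$ and $x_3\in\mathbb R$ be one year's covariates for NU→PU, OUD→OD and OUD→T. Let $u_1,u_2,u_3$ be the corresponding linear predictors under $\beta^*$, and let $u_1',u_2',u_3'$ be those under $\beta$. Let $h(x;\beta,p)$ be the prevalence of OD after twelve steps from the distribution $p$.

We claim that if $p$ and $p'$ are positive on NU and OUD, and $h(\cdot\,;\beta,p')\equiv h(\cdot\,;\beta^*,p)$, then $\beta=\beta^*$. We use two facts. First,
$$\frac{\sigma(u)}{C+\sigma(u)}=\frac{\sigma(u+\eta(C))}{1+C},\qquad\eta(C)=\log(1+1/C).$$
Second, suppose that $R(\sigma(y))\equiv R'(\sigma(y'))$ is nonconstant, where $R,R'$ are polynomials and $y,y'$ are real affine functions. Then $y'=\pm y$. Indeed, the meromorphic extensions of the two sides must have the same poles, which lie where $y$ and $y'$, respectively, are odd multiples of $\pi i$.

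Fix $x_1$ and $x_3$. Let $C$ be the total fixed weight leaving OUD plus $\sigma(u_3)$, and define $C'$ likewise. The function $h$ is a polynomial in the probability of OUD→OD. It is strictly increasing in this probability, because OD is absorbing and OUD has positive mass at every step. The two facts give $u_2'+\eta(C')=\pm(u_2+\eta(C))$, and monotonicity selects the plus sign.

Hence $u_2'-u_2=\eta(C)-\eta(C')$. The two sides depend on different covariates, so both are constant. As $x_3$ varies, $\eta(C)$ ranges over a bounded interval, while $\eta(C')$ ranges over the same interval or is constant. So the constant difference is zero. Thus $u_2'\equiv u_2$ and $u_3'\equiv u_3$.

Now fix $x_2$ and $x_3$, and let $q$ be the probability of NU→PU. Write $P=P_0+q\,e_{\rm NU}\nu^\top$, where $e_j$ denotes a unit vector and $\nu$ is $e_{\rm PU}$ minus the normalized fixed weights leaving NU. We have
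$$\nu_{\rm OD}=0,\qquad\nu_{\rm NU}<0,\qquad\nu^\top P_0e_{\rm OD}=\nu_{\rm OUD}P_{\rm OUD,OD}<0.$$
Therefore $h=p^\top P^{11}P_0e_{\rm OD}$ has degree exactly 11 in $q$. Its leading coefficient is $p_{\rm NU}\,\nu_{\rm NU}^{10}\,\nu^\top P_0e_{\rm OD}$, which is negative for both models.

With $c$ the total fixed weight leaving NU, the two facts give $u_1'+\eta(c)=\pm(u_1+\eta(c))$. The minus sign would replace $q$ by $1/(1+c)-q$ and reverse the sign of the leading coefficient. Hence $u_1'\equiv u_1$, which proves the claim.

Finally, let $Y$ be the set of tuples consisting of some $\beta\ne\beta^*$ and eight years of covariates for which the eight targets agree. Fix $\beta$ and the covariates of the years before a given year. This fixes $p$ and $p'$, which are positive on NU and OUD. By the claim, that year's target confines its four covariates to the zero set of a nonzero analytic function. By (2),
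$$\dim Y\le7+8\cdot3=31.$$
Since $Y$ is a countable union of analytic submanifolds, its projection to the 32-dimensional space of covariates is null. □
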